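# The Box Formula for Subdifferentials of Distribution Functions and Its Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what shape the subdifferential of a multivariate distribution function can have. For every probability measure on $\mathbb R^n$, $n\ge2$, the upper subdifferentials of Mordukhovich and of Clarke coincide outside countably many Lipschitzian hypersurfaces of two explicit monotone types. There they equal a product of $n$ intervals, possibly unbounded or empty, which are computed one variable at a time. The class of exceptional sets is exact: for each set of this class there is a Lipschitzian distribution function with a density for which both the coincidence and the product structure fail at all its points. For the lower subdifferentials of a continuous distribution function, the same formula is proved outside a meager set of $\sigma$-finite $(n-1)$-dimensional measure. An application to chance constraints with Lipschitzian distribution functions is given.

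**Mathematics Subject Classifications (2020).** 49J52, 90C15, 60E05, 26B05.

**Key words:** distribution functions, subdifferentials, increasing differences, exceptional sets, chance constraints, metric regularity.

## 1. Introduction

Stability criteria for a chance constraint
$$F(h(x))\ge p^0,\qquad x\in C, \tag{1}$$
are expressed through subdifferentials of the distribution function $F(z)=\mathbb P(\xi\le z)$ of a random vector $\xi\in\mathbb R^n$. Henrion [7] investigated what is gained from the fact that $F$ is nondecreasing. He proved that, for a nondecreasing locally Lipschitzian function $f$, Mordukhovich's sets $\partial f(z)$ and $-\partial(-f)(z)$ contain the origin exactly when Clarke's set $\partial_cf(z)$ does ([7], Corollary 3.6).

Monotonicity places no restriction on the shape of these sets, since every Lipschitzian function becomes nondecreasing when a suitable linear function is added. Thus, by Borwein, Moors and Wang [3], any polytope in $\mathbb R^n_+$ is the Clarke subdifferential of some nondecreasing function at all points. A slanted segment is used in this way in Example 3.19 of [7]. By Borwein, Borwein and Wang [1], $\partial f$ and $\partial_cf$ may differ almost everywhere when $n\ge2$. On the line they agree generically, as shown by Katriel [9]; see also [2].

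In [7], distribution functions are treated alongside general nondecreasing functions. This raises the question of whether their subdifferentials are equally arbitrary. We show that they are not. Let $l_i(z)$ and $u_i(z)$ be the lower and upper limits of
$$\frac{\mathbb P(s<\xi_i\le t,\ \xi_j\le z_j\ \text{for all } j\ne i)}{t-s}\qquad (s,t\to z_i,\ s<t).$$
With no assumption on the law of $\xi$, we prove that
$$-\partial(-F)(z)=-\partial_c(-F)(z)=\{v\in\mathbb R^n\mid l_i(z)\le v_i\le u_i(z),\ i=1,\dots,n\} \tag{2}$$
outside a countable union of sets of two types. A set of the first type contains no two strictly ordered points. On a set of the second type, some two fixed coordinates never move in opposite directions. Conversely, every such union occurs within the exceptional set of a Lipschitzian distribution function with a density. The model for a two-sided statement of this kind is Zajíček's description [18] of the nondifferentiability sets of convex functions.

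Earlier results on gradients and subgradients of probability functions concern special laws, such as quasi-concave or Gaussian ones [6, 8, 17]. A general distribution function is differentiable almost everywhere [4], and the differentiability of copulas is studied in [5]. Differentiability does not give (2): the box may have interior points for all $z$ in an open set (Corollary 3.11).

Section 3.1 proves (2), using only upper semicontinuity and increasing differences. It also treats the lower subdifferential $\partial F$ of a continuous $F$, and so extends Katriel's theorem to continuous distribution functions in all dimensions. For $\partial F$ and $n\ge3$ we obtain the sharp dimension of the exceptional sets, but not their exact class. Section 3.2 contains the converse construction, and Section 3.3 returns to Henrion's example and to the constraint (1).

## 2. Preliminaries

Throughout, $n\ge2$. Inequalities between vectors, including strict ones, hold in every component. We write $\|\cdot\|$ for the maximum norm, $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$, $\chi_A$ for a characteristic function, $\mathcal H^{n-1}$ for Hausdorff measure, and $\mathbf 1=(1,\dots,1)$. A *box* is a product of $n$ intervals. The vector $z_{-i}$ is $z$ without its $i$th component, and $(t,y)_i$ is the point $z$ with $z_i=t$ and $z_{-i}=y$.

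Let $f:\mathbb R^n\to\mathbb R$ be lower semicontinuous. The set $\hat\partial f(z)$ of Fréchet subgradients consists of those $v$ for which
$$f(x)\ge f(z)+\langle v,x-z\rangle+o(\|x-z\|).$$
Consider sequences $x^k\to z$ with $f(x^k)\to f(z)$ and $v^k\in\hat\partial f(x^k)$. The limits of $v^k$ form Mordukhovich's subdifferential $\partial f(z)$. The limits of $\tau_kv^k$ with $\tau_k\downarrow0$ form $\partial^\infty f(z)$. Clarke's subdifferential is
$$\partial_cf(z)=\overline{\mathrm{co}}\,\big(\partial f(z)+\partial^\infty f(z)\big) \tag{3}$$
(see [12], Theorem 3.57). For upper semicontinuous $F$, the upper versions are
$$\hat\partial^+F=-\hat\partial(-F),\qquad \partial^+F=-\partial(-F),\qquad \partial_c^+F=-\partial_c(-F).$$
If $F$ is locally Lipschitzian, then $\partial_c^+F=\partial_cF=\mathrm{co}\,\partial F=\mathrm{co}\,\partial^+F$. In that case $\partial_cF$ is locally bounded, has closed graph, and contains the gradient wherever it exists. Directly from the definitions, each Fréchet sub- or supergradient $v$ of $F$ at $x$ satisfies
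$$\liminf_{t\to0}\frac{F(x+te_i)-F(x)}t\le v_i\le\limsup_{t\to0}\frac{F(x+te_i)-F(x)}t, \tag{4}$$
where the limits are two-sided.

For $s<t$ and $y\in\mathbb R^{n-1}$ put
$$\Delta_i(s,t;y)=\frac{F((t,y)_i)-F((s,y)_i)}{t-s}.$$
The function $F$ has *increasing differences* if all these quotients are nondecreasing in $y$. On $\mathbb R^n$ this is the same as supermodularity [16]. Let $l_i(z)$ and $u_i(z)$ be the lower and upper limits of $\Delta_i(s,t;z_{-i})$ as $s,t\to z_i$. Let $L_i(z)$ and $U_i(z)$ be those of $\Delta_i(s,t;y)$ as $s,t\to z_i$ and $y\to z_{-i}$. The values $s=z_i$, $t=z_i$ and $y=z_{-i}$ are allowed. Then
$$-\infty\le L_i\le l_i\le u_i\le U_i\le\infty,$$
$L_i$ is lower semicontinuous, and $U_i$ is upper semicontinuous. Set
$$B(z)=\mathbb R^n\cap\prod_i[l_i(z),u_i(z)],\qquad B^*(z)=\mathbb R^n\cap\prod_i[L_i(z),U_i(z)].$$
For locally Lipschitzian $F$, the box $B(z)$ is the product of the $n$ partial Clarke subdifferentials.

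**DEFINITION 2.1.** Let $\mathcal K$ consist of the open convex cones
$$K_0=\{d\in\mathbb R^n\mid d>0\},\qquad K_{ij}=\{d\in\mathbb R^n\mid d_i<0<d_j\}\quad(i\ne j).$$
A set $Z$ is *$K$-free* if $p-q\notin K$ for all $p,q\in Z$. A set is *slim* if it is a countable union of sets, each of which is $K$-free for some $K\in\mathcal K$.

A $K$-free set lies in a Lipschitzian graph over the orthogonal complement of any vector of $K$. Hence a slim set is covered by countably many compact sets of finite $\mathcal H^{n-1}$-measure. The hyperplanes $\{z_i=\mathrm{const}\}$ are $K_0$-free. Slimness is preserved by subsets, countable unions, the reflection $z\mapsto-z$, and strictly increasing changes of the individual coordinates. In the plane, the slim sets are those covered by countably many monotone curves.

We use two known theorems. The first, due to Klazar and Marcus [10], is the multidimensional form of the Marcus–Tardos theorem [11]. It is needed only for the lower subdifferentials.

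**THEOREM 2.2.** *Let $S\subseteq\{1,\dots,k\}^n$ consist of $k$ points, no two of which agree in any coordinate. There is a constant $c_0$ such that, for all $M$, every subset of $\{1,\dots,M\}^n$ with more than $c_0M^{n-1}$ elements contains the image of $S$ under a product of $n$ strictly increasing maps.*

The second is Mordukhovich's criterion for constraint systems ([14], Example 9.44). Here $N(D;\cdot)$ is the limiting normal cone. A multifunction $\Phi$ is metrically regular at $(\bar x,0)$ if, for some $a>0$, one has $\mathrm{dist}(x,\Phi^{-1}(y))\le a\,\mathrm{dist}(y,\Phi(x))$ for all $(x,y)$ near $(\bar x,0)$.

**THEOREM 2.3.** *Let $g$ be a $C^1$ mapping between Euclidean spaces, let $D$ be closed, and let $g(\bar x)\in D$. Then $x\mapsto D-g(x)$ is metrically regular at $(\bar x,0)$ if and only if no nonzero $y\in N(D;g(\bar x))$ satisfies $\nabla g(\bar x)^Ty=0$.*

## 3. Results

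### 3.1. THE BOX FORMULA

We begin with an outer estimate, which needs no order properties.

**LEMMA 3.1.** *If $F$ is upper semicontinuous, then $\partial^+F(z)\subseteq\partial^+_cF(z)\subseteq B^*(z)$ for all $z$. If $F$ is lower semicontinuous, then $\partial F(z)\subseteq\partial_cF(z)\subseteq B^*(z)$ for all $z$.*

*Proof.* Let $v^k$ be Fréchet super- or subgradients, respectively, at points $x^k\to z$. By (4), $L_i(x^k)\le v_i^k\le U_i(x^k)$. By the semicontinuity of $L_i$ and $U_i$, any limit of the $v^k$ lies in $B^*(z)$. If $\tau_kv^k\to d$ with $\tau_k\downarrow0$, then $d_i>0$ forces $U_i(z)=\infty$, and $d_i<0$ forces $L_i(z)=-\infty$. So $B^*(z)+d\subseteq B^*(z)$. Since $B^*(z)$ is closed and convex, (3) gives the assertion. □

Increasing differences allow us to freeze the remaining variables in the definition of $B^*$.

**LEMMA 3.2.** *If $F$ has increasing differences, then $B(z)=B^*(z)$ outside a slim set.*

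*Proof.* Suppose that $u_i(z)<U_i(z)$. Then, for some rational $\gamma$ and some open interval $I$ with rational endpoints, $z$ belongs to
$$E=\{x\mid x_i\in I,\ U_i(x)>\gamma,\ \Delta_i(s,t;x_{-i})\le\gamma\ \text{ for all } s<t \text{ in } I\}.$$
Assume that $p,q\in E$ and $p<q$. Since $U_i(p)>\gamma$, there are $s<t$ in $I$ and $y<q_{-i}$ with $\Delta_i(s,t;y)>\gamma$. It follows that $\Delta_i(s,t;q_{-i})>\gamma$, contradicting $q\in E$. So each of the countably many sets $E$ is $K_0$-free. The case $L_i(z)<l_i(z)$ is the same, with the inequalities reversed and the roles of $p$ and $q$ exchanged. □

To fill $B^*(z)$ with limits of supergradients, we first show that any set which is not slim contains a certain configuration of $2n$ points. The localization used here is familiar from the classical theory of contingents ([15], Chapter IX).

**LEMMA 3.3.** *If $E\subseteq\mathbb R^n$ is not slim, then it contains points $a^1,\dots,a^n,b^1,\dots,b^n$ such that*
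$$a^i_j<a^j_j<b^j_j<b^i_j\qquad\text{for all } i\ne j. \tag{5}$$

*Proof.* Remove from $E$ all open boxes with rational vertices whose intersection with $E$ is slim, and call the remainder $E'$. Only a slim part of $E$ has been removed. Thus $E'\neq\emptyset$, and $E'\cap W$ is not slim for any open $W$ that meets $E'$.

We claim that, for every such $W$ and every nonempty $J\subseteq\{1,\dots,n\}$, there are points $a^j\in E'\cap W$ $(j\in J)$ with $a^i_j<a^j_j$ for all distinct $i,j\in J$. We use induction on the size of $J$, the case of one element being trivial.

Take distinct $i,j\in J$. Since $E'\cap W$ is not $K_{ij}$-free, it contains points $p,q$ with $p_i<q_i$ and $p_j>q_j$. The $n$ coordinate hyperplanes through $q$ form a slim set. After replacing $p$ by a nearby point of $E'\cap W$, we may therefore assume that $p_k\ne q_k$ for all $k$. The sets
$$J^+=\{k\in J\mid p_k>q_k\},\qquad J^-=\{k\in J\mid p_k<q_k\}$$
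are nonempty and partition $J$. Choose open neighborhoods $W^+,W^-\subseteq W$ of $p$ and $q$, respectively, between which these strict inequalities persist. Apply the induction hypothesis to $(W^+,J^+)$ and to $(W^-,J^-)$. The required inequalities between the two groups of points hold by the choice of $W^\pm$. This proves the claim.

Applied to $-E$, the claim also provides points $b^1,\dots,b^n\in E'\cap W$ with $b^j_j<b^i_j$ for $i\ne j$. Finally, $E'$ is not $K_0$-free, so it contains points $p<q$. Choosing the $a^j$ close to $p$ and the $b^j$ close to $q$ gives (5). □

The configuration (5) is what is needed to transport one-dimensional slope information onto all faces of a box.

**LEMMA 3.4.** *Let $F$ be upper semicontinuous with increasing differences, and let $w\in\mathbb R^n$ and $\eta>0$. Suppose that an open box $W$ contains points satisfying (5) and*
$$U_i(a^i)>w_i-\eta,\qquad L_i(b^i)<w_i+\eta\qquad(i=1,\dots,n). \tag{6}$$
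*Then there are $q\in W$ and $v\in\hat\partial^+F(q)$ with $\|v-w\|\le\eta$.*

*Proof.* By (6), we can choose $s_i<s_i'$ near $a^i_i$, $y^i$ near $a^i_{-i}$, $t_i'<t_i$ near $b_i^i$, and $\bar y^i$ near $b^i_{-i}$ such that
$$\Delta_i(s_i,s_i';y^i)>w_i-\eta,\qquad \Delta_i(t_i',t_i;\bar y^i)<w_i+\eta .$$
Make these choices close enough that $s_i'<t_i'$, the box $Q=\prod_i[s_i,t_i]$ lies in $W$, and $y^i\le x_{-i}\le\bar y^i$ for all $x\in Q$. This is possible by (5). Increasing differences then yield
$$\Delta_i(s_i,s_i';x_{-i})>w_i-\eta,\qquad \Delta_i(t_i',t_i;x_{-i})<w_i+\eta\qquad\text{for all } x\in Q. \tag{7}$$
Take $\varphi_i\in C^1(\mathbb R)$ with $|\varphi_i'-w_i|\le\eta$ everywhere, $\varphi_i'=w_i-\eta$ on $[s_i,s_i']$, and $\varphi_i'=w_i+\eta$ on $[t_i',t_i]$. Put $\varphi(x)=\sum_i\varphi_i(x_i)$.

The function $F-\varphi$ attains its maximum over $Q$ at some point $q$. If $q_i=s_i$, then replacing $q_i$ by $s_i'$ strictly increases $F-\varphi$, by (7). If $q_i=t_i$, then replacing $q_i$ by $t_i'$ does so. Hence $q$ is interior to $Q$, and $v=\nabla\varphi(q)$ belongs to $\hat\partial^+F(q)$. □

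**THEOREM 3.5.** *Let $F:\mathbb R^n\to\mathbb R$ be upper semicontinuous with increasing differences. There is a slim set $Z$ such that*
$$\partial^+F(z)=\partial_c^+F(z)=B(z)$$
*at every point $z\notin Z$ at which $F$ is continuous.*

*Proof.* Consider triples $(W,w,\eta)$ consisting of a bounded open box with rational vertices, a rational vector and a positive rational number. Call a triple *void* if no Fréchet supergradient $v$ at a point of $W$ satisfies $\|v-w\|\le\eta$. By Lemmas 3.3 and 3.4, the set
$$E(W,w,\eta)=\{x\in W\mid U_i(x)>w_i-\eta,\ L_i(x)<w_i+\eta\ \text{ for all } i\} \tag{8}$$
is slim for every void triple. Let $Z$ be the union of these sets and of the set from Lemma 3.2.

Let $F$ be continuous at $z\notin Z$, and suppose that $\bar w\in B^*(z)\setminus\partial^+F(z)$. By continuity at $z$, the condition on function values in the definition of $\partial^+F(z)$ is automatic. So there are a rational box $W\ni z$ and a rational $\eta>0$ such that $\|v-\bar w\|>2\eta$ for all Fréchet supergradients $v$ at points of $W$. Take a rational $w$ with $\|w-\bar w\|<\eta$. Then $(W,w,\eta)$ is void, while
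$$U_i(z)\ge\bar w_i>w_i-\eta,\qquad L_i(z)\le\bar w_i<w_i+\eta .$$
Thus $z\in E(W,w,\eta)\subseteq Z$, a contradiction. Hence $B^*(z)\subseteq\partial^+F(z)$, and Lemmas 3.1 and 3.2 complete the proof. □

The lower subdifferentials are not covered by symmetry, because $-F$ has decreasing differences. They lead to another configuration.

**THEOREM 3.6.** *Let $F:\mathbb R^n\to\mathbb R$ be continuous with increasing differences. Then $\partial F(z)=\partial_cF(z)=B(z)$ outside a countable union of compact sets of finite $\mathcal H^{n-1}$-measure. If $n=2$, this holds outside a slim set.*

*Proof.* Replace (5) by
$$a^i_j<b^j_j<a^j_j<b^i_j\qquad\text{for all } i\ne j. \tag{9}$$
Then Lemma 3.4 holds with $\hat\partial F$ in place of $\hat\partial^+F$. To see this, choose the left interval $[s_i,s_i']$ near $b^i_i$ and the right interval $[t_i',t_i]$ near $a^i_i$, with
$$\Delta_i(s_i,s_i';\bar y^i)<w_i+\eta,\qquad\Delta_i(t_i',t_i;y^i)>w_i-\eta,$$
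where $\bar y^i$ is near $b^i_{-i}$ and $y^i$ is near $a^i_{-i}$. By (9), we again have $s_i'<t_i'$ and $y^i\le x_{-i}\le\bar y^i$ on $Q$. So both inequalities hold with $x_{-i}$ as last argument, for all $x\in Q$. Take $\varphi_i'=w_i+\eta$ on the left interval and $\varphi_i'=w_i-\eta$ on the right one. Then $F-\varphi$ attains its minimum over $Q$ in the interior, which gives the desired subgradient.

Define void triples by means of subgradients. For such a triple, the set $E$ in (8) contains no configuration (9). By the proof of Theorem 3.5, it remains only to estimate the size of $E$.

Fix $2n$ points of $\{1,\dots,2n\}^n$ that satisfy (9) and differ pairwise in every coordinate. Let $c_0$ be the corresponding constant of Theorem 2.2. Cover $W$ by a grid of $M^n$ congruent half-open boxes of diameter $O(1/M)$. If more than $c_0M^{n-1}$ of them met $E$, then Theorem 2.2 would give $2n$ of these boxes whose indices satisfy (9). Points of $E$ chosen from them would satisfy (9) too. So, for every $M$, the closure of $E$ is covered by at most $c_0M^{n-1}$ sets of diameter $O(1/M)$. It therefore has finite $\mathcal H^{n-1}$-measure.

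Now let $n=2$, suppose that $E$ is not slim, and form $E'$ as in Lemma 3.3. There are $p,q\in E'$ with $p_1<q_1$ and $p_2>q_2$. There are also points $a^2<b^1$ of $E'$ close to $p$ and points $a^1<b^2$ of $E'$ close to $q$. These satisfy (9), a contradiction. □

**COROLLARY 3.7.** *Every distribution function $F$ on $\mathbb R^n$ satisfies (2) outside a slim set. If $F$ is continuous, then*
$$\partial F(z)=\partial^+F(z)=\partial_cF(z)=\partial_c^+F(z)=B(z)$$
*outside a meager set of $\sigma$-finite $\mathcal H^{n-1}$-measure, and outside a slim set if $n=2$.*

*Proof.* The function $F$ is upper semicontinuous. It has increasing differences, since
$$(t-s)\Delta_i(s,t;y)=\mathbb P(s<\xi_i\le t,\ \xi_{-i}\le y).$$
It is continuous at $z$ unless some $z_i$ is an atom of $\xi_i$. So its discontinuities lie in countably many coordinate hyperplanes, which form a slim set. Apply Theorems 3.5 and 3.6, noting that compact sets of finite $\mathcal H^{n-1}$-measure are nowhere dense. □

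We do not know whether the exceptional set for $\partial F$ must be slim when $n\ge3$.

### 3.2. CHARACTERIZATION OF THE EXCEPTIONAL SETS

Both types of cones in Definition 2.1 appear for very simple laws.

**EXAMPLE 3.8.** The uniform distributions on the two diagonals of the unit square have the distribution functions $\min\{z_1,z_2\}$ and $\max\{0,z_1+z_2-1\}$ on that square. At interior points of the respective diagonal, the Clarke subdifferential is the segment joining $(1,0)$ to $(0,1)$, or $(0,0)$ to $(1,1)$. In both cases $B(z)=[0,1]^2$. □

To reach an arbitrary slim set, we prescribe the $2n$ endpoints of a box independently of one another. The use of disjoint sets of positive measure spread over all intervals comes from the constructions in [13] and [3]. The additional requirement here is that the result be generated by a nonnegative measure. Put $\Omega=(0,1)^n$.

**PROPOSITION 3.9.** *For $i=1,\dots,n$, let $\alpha_i,\beta_i:\Omega\to[0,1]$ be nondecreasing in $x_{-i}$, with $\alpha_i$ upper and $\beta_i$ lower semicontinuous. Put*
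$$P(x)=\prod_i[\alpha_i(x),\,n+\beta_i(x)].$$
*There are a Lipschitzian function $G$ on $[0,1]^n$ and a continuous mapping $c:\Omega\to\mathbb R^n$ such that:*

(a) *$\hat\partial G(x)\cup\hat\partial^+G(x)\subseteq c(x)+P(x)\subseteq\partial_cG(x)$ for all $x\in\Omega$;*

(b) *$x_1\cdots x_n\,G(x)=\nu\big(\prod_i(0,x_i]\big)$ on $\Omega$, for some finite, nonzero, absolutely continuous measure $\nu$ on $\Omega$.*

*Proof.* Fix a nondecreasing $\rho\in C^1(\mathbb R)$ with $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1,\infty)$. An *$i$-profile* is a function of one of the forms
$$H(x)=n+\gamma\prod_{j\ne i}\rho\Big(\frac{x_j-r_j}\delta\Big),\qquad H(x)=\gamma+\sum_{j\ne i}\rho\Big(\frac{x_j-r_j}\delta\Big), \tag{10}$$
with rational $\gamma\in[0,1]$, $\delta>0$ and $r=(r_j)_{j\neq i}$. It does not depend on $x_i$. The first form takes values in $[n,n+1]$, and the second in $[0,n]$. Call $(i,I,H)$ *admissible* if $H$ is an $i$-profile, $I\subseteq(0,1)$ is a nonempty open interval with rational endpoints, and
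$$\alpha_i(x)\le H(x)\le n+\beta_i(x)\qquad\text{for all } x\in\Omega \text{ with } x_i\in I. \tag{11}$$
Shrinking $I$ preserves admissibility.

We first show that, for any $x\in\Omega$, each endpoint of $[\alpha_i(x),n+\beta_i(x)]$ is approximated arbitrarily well by values $H(x)$, where $(i,I,H)$ is admissible and $x_i\in I$.

For the upper endpoint, take a rational $\gamma\in[0,1]$ close to $\beta_i(x)$ such that $\beta_i\ge\gamma$ on an open cube $O\subseteq\Omega$ around $x$. Choose $I\ni x_i$ and $r<x_{-i}$ with $(t,r)_i\in O$ for all $t\in I$, and choose $\delta<\min_{j\ne i}(x_j-r_j)$. The first profile in (10) has $H(x)=n+\gamma$. If $x'\in\Omega$, $x'_i\in I$ and $H(x')>n$, then $x'_{-i}>r$, and so $\beta_i(x')\ge\gamma$. This gives (11).

For the lower endpoint, take a rational $\gamma\in[0,1]$ close to $\alpha_i(x)$ such that $\alpha_i\le\gamma$ on such a cube $O$. Choose $I\ni x_i$, $r>x_{-i}$ and $\delta$ with $(t,r+\delta\mathbf 1)_i\in O$ for all $t\in I$. The second profile has $H(x)=\gamma$. Let $x'\in\Omega$ with $x'_i\in I$. If $x'_{-i}\le r+\delta\mathbf 1$, then $\alpha_i(x')\le\gamma\le H(x')$. Otherwise $H(x')\ge1\ge\alpha_i(x')$. Again (11) holds.

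Enumerate the admissible triples as $(i_k,I_k,H_k)$, $k\ge1$. Choose inductively pairwise disjoint, compact, nowhere dense sets $A_k$, with $A_k$ contained in the middle third of $I_k$ and
$$0<|A_k|\le 2^{-k}|I_k|\big/\big(1+\sup\|\nabla H_k\|\big).$$
Put $\lambda_k(t)=|A_k\cap(0,t)|$ and define
$$G(x)=n\sum_ix_i+\sum_k\lambda_k(x_{i_k})\big(H_k(x)-n\big),\qquad c(x)=\sum_k\lambda_k(x_{i_k})\nabla H_k(x).$$
Both series converge uniformly, so $c$ is bounded and continuous. Let $g_i(x)=H_k(x)$ if $x_i\in A_k$ for some $k$ with $i_k=i$, and let $g_i(x)=n$ otherwise. Termwise integration gives
$$G(x+te_i)-G(x)=\int_0^t(c_i+g_i)(x+\tau e_i)\,d\tau. \tag{12}$$
In particular, $G$ is Lipschitzian and $\nabla G=c+g$ almost everywhere.

For the first inclusion in (a), fix $x$ and $i$. If $x_i\notin I_k$ and $A_k$ meets $[x_i-t,x_i+t]$, then $|I_k|\le3t$. All such sets $A_k$ together have measure at most
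$$3t\sum_{k:\,|I_k|\le3t}2^{-k}=o(t)\qquad(t\downarrow0).$$
Suppose that $|\tau|\le t$ and that $x_i+\tau$ lies in none of these sets. Then $g_i(x+\tau e_i)$ equals either $n$ or some $H_k(x)$ with $i_k=i$ and $x_i\in I_k$. In both cases it belongs to $[\alpha_i(x),n+\beta_i(x)]$, by (11). By (12), both limits in (4), taken for $G$, lie in $c_i(x)+[\alpha_i(x),n+\beta_i(x)]$. This proves the first inclusion.

For the second inclusion, let $w$ be a vertex of $P(x)$ and let $\varepsilon>0$. For each $i$ choose an admissible triple $(i,I^i,H^i)$ with $x_i\in I^i$ and $|H^i(x)-w_i|<\varepsilon$. Let $k(i)$ be its index. The set $\prod_iA_{k(i)}$ has positive measure, so it contains a point $x'$ of differentiability with
$$\nabla G(x')=c(x')+\big(H^1(x'),\dots,H^n(x')\big).$$
Keep the profiles fixed and let the intervals $I^i$ shrink to $x_i$. Then $x'\to x$, and so $c(x)+(H^1(x),\dots,H^n(x))\in\partial_cG(x)$. Letting $\varepsilon\to0$ gives $c(x)+w\in\partial_cG(x)$. Convexity completes the proof of (a).

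For (b), rewrite $G$ as
$$G(x)=n\sum_i\Big|(0,x_i)\setminus\bigcup_{k:\,i_k=i}A_k\Big|+\sum_k\lambda_k(x_{i_k})H_k(x).$$
By (10), this is a countable sum of products $\prod_j\psi_j(x_j)$ of nonnegative, nondecreasing, Lipschitzian functions. For each product, $\prod_jx_j\psi_j(x_j)$ is the integral over $\prod_j(0,x_j]$ of the nonnegative function $\prod_j(t_j\psi_j(t_j))'$. The sum of these integrands is the required density. Its total mass is $G(\mathbf 1)$, which is finite, and is positive because $\sum_k|A_k|\le1<n$. □

**THEOREM 3.10.** *For $Z\subseteq\mathbb R^n$, the following are equivalent:*

(a) *$Z$ is slim.*

(b) *There is a distribution function for which (2) fails at every point of $Z$.*

(c) *There is a Lipschitzian distribution function $F$ with a density such that, at every $z\in Z$, the sets $\partial F(z)$ and $\partial^+F(z)$ are nonconvex and $\partial_cF(z)$ is not a box.*

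*Proof.* Clearly (c) implies (b), and (b) implies (a) by Corollary 3.7. Assume (a). Put $\theta(t)=1/(1+e^{-t})$ and $\Theta(z)=(\theta(z_1),\dots,\theta(z_n))$. Write $\Theta(Z)=\bigcup_{k\ge1}Z_k$, where $Z_k$ is $K^k$-free and $K^k\in\mathcal K$. Define
$$V_k=Z_k+K^k,\qquad V_k'=\mathbb R^n\setminus\overline{V_k},\qquad\Gamma_k=\overline{V_k}\setminus V_k .$$
The sets $V_k$ and $V_k'$ are open and disjoint. We have $Z_k\subseteq\Gamma_k$ because $Z_k$ is $K^k$-free. Since $K^k$ is an open convex cone,
$$V_k+\overline{K^k}\subseteq V_k,\qquad V_k'-\overline{K^k}\subseteq V_k',\qquad\Gamma_k+K^k\subseteq V_k,\qquad\Gamma_k-K^k\subseteq V_k'. \tag{13}$$
In particular, every point of $\Gamma_k$ is a limit of points of $V_k$ and of points of $V_k'$.

Put $\varepsilon_k=10^{-k}$. Start from $\alpha_i\equiv1$ and $\beta_i\equiv0$, and make the following changes for each $k$.

- If $K^k=K_{ij}$, add $\varepsilon_k\chi_{V_k}$ to $\beta_i$ and $\varepsilon_k\chi_{V_k'}$ to $\beta_j$. Set $p^k=e_i$ and $q^k=e_j$.
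- If $K^k=K_0$, add $\varepsilon_k\chi_{V_k}$ to $\beta_1$ and subtract $\varepsilon_k\chi_{V_k'}$ from $\alpha_2$. Set $p^k=e_1$ and $q^k=-e_2$.

The cone $\overline{K_{ij}}$ contains $e_l$ for all $l\ne i$, and its negative contains $e_l$ for all $l\ne j$. By (13) and the openness of $V_k$ and $V_k'$, the resulting functions satisfy the hypotheses of Proposition 3.9. Let $G$ and $c$ be given by that proposition.

Fix $\bar x\in\Theta(Z)$, and let $k$ be the smallest index with $\bar x\in\Gamma_k$. The terms with smaller indices are constant near $\bar x$. Those with larger indices change each $\alpha_i$ and each $\beta_i$ by at most $\varepsilon_k/9$. As $c$ is continuous, there are affine functions
$$X(v)=\varepsilon_k^{-1}\langle p^k,v\rangle+\mathrm{const},\qquad Y(v)=\varepsilon_k^{-1}\langle q^k,v\rangle+\mathrm{const}$$
such that, for all $x$ near $\bar x$,
$$\Big|\max_{c(x)+P(x)}X-\chi_{V_k}(x)\Big|\le\tfrac18,\qquad\Big|\max_{c(x)+P(x)}Y-\chi_{V_k'}(x)\Big|\le\tfrac18. \tag{14}$$
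Since $V_k\cap V_k'=\emptyset$, all these boxes $c(x)+P(x)$ lie in the closed set
$$S=\big\{v\mid\max\{X(v),Y(v)\}\le\tfrac98,\ \min\{X(v),Y(v)\}\le\tfrac18\big\}.$$
By Proposition 3.9(a), $\partial G(\bar x)$ and $\partial^+G(\bar x)$ are subsets of $S$.

The functions $X$ and $Y$ depend on different single coordinates, so the two maxima in (14) are attained at a common point. This point lies in $\partial_cG(x)$. Letting $x\to\bar x$ within $V_k$, and then within $V_k'$, we obtain $v',v''\in\partial_cG(\bar x)$ with
$$X(v')\ge\tfrac78,\quad Y(v')\ge-\tfrac18,\qquad X(v'')\ge-\tfrac18,\quad Y(v'')\ge\tfrac78 .$$
At their midpoint, both $X$ and $Y$ are at least $3/8$, so the midpoint is not in $S$. Therefore neither $\partial G(\bar x)$ nor $\partial^+G(\bar x)$ equals its convex hull $\partial_cG(\bar x)$. Moreover, $X+Y\le5/4$ on $\partial_cG(\bar x)\subseteq\mathrm{co}\,S$, whereas any box containing $v'$ and $v''$ has a point with $X+Y\ge7/4$. So $\partial_cG(\bar x)$ is not a box.

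Finally, put $\kappa(z)=\theta(z_1)\cdots\theta(z_n)/G(\mathbf 1)$ and $F=\kappa\cdot(G\circ\Theta)$. By Proposition 3.9(b), $F$ is the distribution function of the image of $\nu/G(\mathbf 1)$ under $\Theta^{-1}$, and this measure has a density. As a product of bounded Lipschitzian functions, $F$ is Lipschitzian. The Fréchet sub- and supergradients of $F$ at $z$ are the images of those of $G$ at $\Theta(z)$ under
$$v\mapsto\kappa(z)\nabla\Theta(z)v+G(\Theta(z))\nabla\kappa(z).$$
This affine map depends continuously on $z$, and its linear part is diagonal with positive entries. It therefore also carries the limiting and Clarke subdifferentials of $G$ onto those of $F$. Both the map and its inverse preserve convex sets and boxes, and (c) follows. □

Taking $Z$ to be a coordinate hyperplane shows that the dimension $n-1$ in Theorem 3.6 cannot be lowered.

### 3.3. CONSEQUENCES FOR CHANCE CONSTRAINTS

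First, we determine which of the examples of [3] exist within the class of distribution functions.

**COROLLARY 3.11.** *A nonempty compact convex set $P\subseteq\mathbb R^n$ is the Clarke subdifferential of some locally Lipschitzian distribution function at all points of some nonempty open set if and only if $P$ is a box contained in $\mathbb R^n_+$.*

*Proof.* Necessity follows from Corollary 3.7, since a nonempty open set is not slim and $l_i\ge0$.

Conversely, let $P=\prod_i[a_i,b_i]\subseteq\mathbb R_+^n$. As in [13], take a measurable set $A\subseteq\mathbb R$ such that both $A$ and its complement meet every open interval in positive measure. Put $f_i=a_i+(b_i-a_i)\chi_A$, and choose $\delta\in(0,1)$ with $\delta\sum_ib_i\le1$. For each $i$, place the density $f_i(x_i)$ on the set
$$\{x\mid0<x_i<\delta,\ -1<x_j<0\ \text{ for } j\ne i\}.$$
Spread the remaining mass uniformly over $(1,2)^n$. The resulting density is bounded and has compact support, so $F$ is Lipschitzian. On $(0,\delta)^n$ we have $F(z)=\sum_i\int_0^{z_i}f_i$. There the gradient lies in $P$ almost everywhere, and it equals each vertex of $P$ on a set of positive measure in every open subset. Hence $\partial_cF\equiv P$ on $(0,\delta)^n$. □

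Thus the segment from $(2,1)$ to $(1,2)$ in Example 3.19 of [7] can be the Clarke subdifferential of a locally Lipschitzian distribution function only on a slim set.

We now perturb (1) by translating $C$, shifting the random vector and changing the level. This leads to the multifunction
$$\Phi(x)=\{(x',z',r)\mid x+x'\in C,\ F(h(x)+z')\ge p^0+r\}.$$
Metric regularity of $\Phi$ implies metric regularity with respect to $C$ in the sense of [7], where only the level varies. The necessity statements below refer to the larger class of perturbations in $\Phi$.

**THEOREM 3.12.** *For each locally Lipschitzian distribution function $F$ there is a slim set $Z$ with the following property. Let $h\in C^1(\mathbb R^m,\mathbb R^n)$, let $C\subseteq\mathbb R^m$ be closed, and let $\bar x\in C$ satisfy $\bar z:=h(\bar x)\notin Z$ and $F(\bar z)=p^0$. Then $\Phi$ is metrically regular at $(\bar x,0)$ if and only if*
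$$\nabla h(\bar x)^TB(\bar z)\cap N(C;\bar x)=\emptyset. \tag{15}$$
*If $C$ is convex, this holds if and only if some direction $d$ tangent to $C$ at $\bar x$ satisfies*
$$\sum_{i=1}^n\min\big\{l_i(\bar z)\langle\nabla h_i(\bar x),d\rangle,\ u_i(\bar z)\langle\nabla h_i(\bar x),d\rangle\big\}>0. \tag{16}$$
*Moreover, $\mathcal H^{n-1}(Z\cap\{F=p^0\})=0$ for all but countably many levels $p^0$.*

*Proof.* Let $Z$ be a slim set outside which (2) holds. We have $\Phi(x)=D-g(x)$, where
$$D=C\times\{(z,r)\mid r\le F(z)\},\qquad g(x)=(x,h(x),p^0).$$
Since $F$ is locally Lipschitzian, the normals to $D$ at $g(\bar x)$ are the vectors $(y,-\lambda v,\lambda)$ with $y\in N(C;\bar x)$, $\lambda\ge0$ and $v\in\partial^+F(\bar z)$. Such a vector is annihilated by $\nabla g(\bar x)^T$ exactly when $y=\lambda\nabla h(\bar x)^Tv$. By Theorem 2.3, metric regularity is therefore equivalent to
$$\nabla h(\bar x)^T\partial^+F(\bar z)\cap N(C;\bar x)=\emptyset. \tag{17}$$
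For $\bar z\notin Z$, this is (15).

If $C$ is convex, (15) says that a compact convex set misses a closed convex cone. By strict separation, this is equivalent to the existence of $d$ in the polar of $N(C;\bar x)$, which is the tangent cone, with $\min_{v\in B(\bar z)}\langle v,\nabla h(\bar x)d\rangle>0$. This minimum is the sum in (16).

Finally, $Z$ is covered by countably many compact sets of finite $\mathcal H^{n-1}$-measure. Each of them meets at most countably many of the disjoint closed sets $\{F=p^0\}$ in positive measure. □

Condition (16) is of Mangasarian–Fromovitz type and involves only $2n$ numbers derived from the distribution. At exceptional points it need not be necessary.

**EXAMPLE 3.13.** Mix, with equal weights, the uniform distributions on the segment from $(0,1)$ to $(1,0)$ and on the square $(0,1)\times(-1,0)$. The distribution function is Lipschitzian, and on $(0,1)^2$ it is
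$$F(z)=\tfrac12z_1+\tfrac12\max\{0,z_1+z_2-1\}.$$
Let $h$ be the identity, $\bar x=(\frac12,\frac12)$, $p^0=\frac14$ and $C=\{x\mid3x_1+x_2\le2\}$. Then $\partial^+F(\bar x)=\{(\frac12,0),(1,\frac12)\}$ misses $N(C;\bar x)=\mathbb R_+(3,1)$. So $\Phi$ is metrically regular at $(\bar x,0)$ by (17), whose derivation did not use $\bar z\notin Z$. However, the normal vector $(\frac34,\frac14)$ belongs to $B(\bar x)=[\frac12,1]\times[0,\frac12]$, so (15) and (16) fail. □
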